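\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Inf}{\mathcal I}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Pcode}{\mathcal P}
\DeclareMathOperator{\covrad}{covrad}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\NSM}{NSM}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\pagestyle{plain}
\title{Product Codes Attain the Entropy Bound\\ under Low-Pass Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
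\maketitle

\begin{abstract}
A vector stored as a string of low-precision scalars represents directions much less accurately than a spherical code of the same size. This paper asks whether the loss persists when the string is read through a fixed linear filter. The main case is the ideal low-pass filter, which gives every stored scalar the same weight.

We prove that, to first order in the number of stored bits, there is no loss. For every alphabet of $2^b$ real numbers, at large redundancy $\kappa$, the filtered strings have the largest possible entropy at accuracy $2^{-r\kappa}$ for every $r<b$. With a vanishing fraction of auxiliary symbols, also decoded linearly, they cover every direction with the exponent of an optimal spherical code. For one-bit conversion of bandlimited signals this gives every exponent below the entropy bound $1$. The best published exponent that we know of, obtained without auxiliary bits, is $0.102$.

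These results follow from an exact formula for the information carried by any finite alphabet through the filter $\exp(t\frac{1+z}{1-z})$. The formula also shows that the Toeplitz matrices of this filter generate lattices whose normalized second moments approach the optimal value $1/(2\pi e)$.
\end{abstract}

\section{Introduction}

Low-precision hardware stores a vector as a string of symbols from one small scalar alphabet. Zadeh and Constantinides~\cite{ZC} measured what this product structure costs in directional accuracy. For an alphabet of fixed size, the worst-case angle is asymptotically at least $\pi/2$ as the dimension grows. A spherical code with the same number of bits stays bounded away from that value.

Their comparison reads each symbol as one coordinate. Much of the practical value of a product code, however, needs only a \emph{linear} decoder. If the string $x$ represents $Dx$, then $\langle Dx,y\rangle=\langle x,D^\top y\rangle$, so the stored symbols can still be fed directly to a multiplier. A classical example is oversampled conversion, in which $D$ is a low-pass filter.

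For that decoder the comparison with unstructured codes is a long-standing problem. With $\lambda$ bits per Nyquist interval, metric entropy allows an error of about $2^{-\lambda}$. The best published one-bit schemes known to us reach $2^{-0.102\lambda}$~\cite{DGK}. There are enough bit strings, but their filtered images might cluster and leave most of the signal space empty. The filter is a single explicit matrix, so random-coding arguments cannot exclude this.

The question of this paper is therefore whether \textit{a product code, read through a fixed explicit filter, can fill space as efficiently as an unstructured code}. The contributions are as follows.
\begin{enumerate}
\item An exact formula for the information rate of any finite alphabet through an explicit filter (Theorem~\ref{thm:rate}).
\item A proof that every low-pass filtered product code has the maximal entropy, to first order, at every accuracy (Theorem~\ref{thm:lowpass}).
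\item The optimal exponent for worst-case directional coverage and for conversion of bandlimited signals, using a vanishing fraction of auxiliary symbols (Theorems~\ref{thm:directions} and~\ref{thm:adc}).
\item Asymptotically optimal lattice quantizers with closed-form generator matrices, and spherical codes built from them (Theorem~\ref{thm:lattice} and Corollary~\ref{cor:sphere}).
\end{enumerate}
The auxiliary symbols occur only in the third item. We do not know how to remove them, so the classical one-bit problem in its strict form remains open.

\section{Background and Related Work}

\subsection{Product codes and spherical codes}
In high dimension, the best spherical code with $R$ bits per dimension has covering radius $\arcsin 2^{-R}+o(1)$~\cite{Wyner}. The separation in~\cite{ZC} comes from directions whose coordinates have very unequal sizes. Such directions can be flattened by redundant frames~\cite{LV} or by randomized Hadamard transforms~\cite{BenBasat}, after which each coordinate is still rounded separately. Nearly optimal exponents are known for decoders whose weights decay geometrically, as in positional notation or the beta duals of Chou and G\"unt\"urk~\cite{CG}. The difficulty lies with decoders of equal weights, called democratic in~\cite{CD}.

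\subsection{Oversampled coarse quantization}
Daubechies and DeVore~\cite{DD} obtained superpolynomial accuracy from one-bit sigma-delta modulation with low-pass decoding. G\"unt\"urk~\cite{Gunturk} obtained exponential accuracy, and Deift, G\"unt\"urk and Krahmer~\cite{DGK} raised the exponent to $0.102$. Krahmer and Ward~\cite{KW} bounded the exponent from above by counting bit strings of a given bias. Iwen and Saab~\cite{IS} reduce the bit rate by compressing the stream afterwards, which changes both the stored string and the decoder. Read as a channel, the same filter describes signaling faster than the Nyquist rate~\cite{Mazo}.

\subsection{Lattice quantizers}
The normalized second moment of $\Z^L$ is $1/12$, and the infimum over all lattices and dimensions is $1/(2\pi e)$. The infimum is approached by lattices whose existence follows from averaging arguments~\cite{ZF}, and by polar lattices~\cite{Polar}. Lattices generated by filters were proposed for communication in~\cite{SSF}. We know of no earlier family with a closed-form generator matrix that has been proved to approach the infimum.

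\subsection{Entropy growth under convolution}
Our strategy is adapted from Hochman's work on self-similar measures~\cite{Hochman}. There, entropy that is missing at one scale reappears at finer scales. The Kaimanovich--Vershik inequality~\cite{KV} and the central limit theorem then force it to act as Gaussian noise. Our system has no finite-dimensional state, so we apply the central limit theorem on short time windows and identify the limiting noise by Beurling's theorem. The separation estimate uses a method of Borwein, Erd\'elyi and K\'os~\cite{BEK}. The passage from a frequency band to a causal filter follows the usual design principle of noise shaping~\cite{GC}.

\section{Definitions}
This section fixes the two filters and the measure of information. Logarithms are natural, vector norms are Euclidean, and $\preceq$ is the semidefinite order. We write $H$ for entropy, $h$ for differential entropy and $v_{[i,j)}$ for $(v_i,\dots,v_{j-1})$. The letter $Z$ denotes an independent standard Gaussian vector of the required dimension.

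\begin{definition}[Decoded product code]
For a finite $A\subset\R$ and $D\in\R^{n\times N}$, let
\[
\Pcode(D,A):=\{Dx/\|Dx\|: x\in A^N,\ Dx\ne0\}.
\]
Its covering radius, denoted $\covrad$, is the largest angle from a point of $\Sph^{n-1}$ to the nearest element. We write $|A|=2^b$, where $b$ need not be an integer.
\end{definition}

The case $D=I$ is the setting of~\cite{ZC}. We will use the \emph{cap bound}: a cap of radius $\theta\le\pi/2$ has normalized measure at most $\sin^{n-1}\theta$.

\begin{definition}[Low-pass decoder]
For odd $n<N$, let the rows of $\Phi\in\R^{n\times N}$ be an orthonormal basis of the real sequences on $\Z/N\Z$ with frequencies $2\pi j/N$, $|j|\le(n-1)/2$. Its redundancy is $\kappa:=N/n$. All its columns have the same norm.
\end{definition}

\begin{definition}[Laguerre filter]
For $t\ge0$, let
\[
G_t(z):=\exp\Bigl(t\,\frac{1+z}{1-z}\Bigr),\qquad S_t:=1/G_t.
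\]
The coefficients of $G_t$ are values of Laguerre polynomials:
\[
g_0=e^t,\qquad g_j=e^t\sum_{i=1}^j\binom{j-1}{i-1}\frac{(2t)^i}{i!}.
\]
\end{definition}

We identify a power series with its coefficient sequence and with the lower triangular Toeplitz matrix of multiplication by it. On $\R^L$ it acts by the leading $L\times L$ block. A subscript $L$ on an infinite matrix denotes that block, and $T$ is multiplication by $z$. On $\R^L$ we have $\det G_t=e^{tL}$. The function $S_t$ is inner, so it is an isometry of $\ell^2=H^2$ and a contraction of $\R^L$.

\begin{definition}[Information at unit resolution]
For a square-integrable random vector $V$ and a $\sigma$-field $\Fc$, let
\[
\Inf(V\mid\Fc):=h(V+Z\mid\Fc)-h(Z).
\]
This is the conditional mutual information between $V$ and $V+Z$. A trivial $\Fc$ is omitted.
\end{definition}

\begin{remark}[Standard properties]
We use the following facts.
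\begin{enumerate}[label=(I\arabic*),nosep,leftmargin=*]
\item $0\le\Inf(V\mid\Fc)\le\frac12\log\det(I+\E\Cov(V\mid\Fc))$, and $\Inf(V)\le H(V)$. Enlarging $\Fc$ does not increase $\Inf$. Adding an $\Fc$-measurable vector to $V$ does not change it.
\item $\Inf((V_1,V_2)\mid\Fc)=\Inf(V_1\mid\Fc)+\Inf(V_2\mid\Fc,V_1+Z)$.
\item $\Inf(B_1V\mid\Fc)\le\Inf(B_2V\mid\Fc)$ if $B_1^\top B_1\preceq B_2^\top B_2$.
\item For independent $V,W_1,\dots,W_k$,
\[
\Inf\Bigl(V+\sum_\nu W_\nu\Bigr)-\Inf(V)\le\sum_\nu\bigl(\Inf(V+W_\nu)-\Inf(V)\bigr).
\]
\item If $\Gamma_1,\Gamma_2$ are Gaussian and independent of $V$, with covariances $0\prec\Sigma_1\preceq\Sigma_2$, then
\[
0\le h(V+\Gamma_2)-h(V+\Gamma_1)\le\frac12\log\frac{\det\Sigma_2}{\det\Sigma_1}.
\]
\item $\Inf(V)$ is lower semicontinuous under weak convergence of the law of $V$.
\end{enumerate}
Properties (I3)--(I5) follow from data processing. Property (I4) is the Kaimanovich--Vershik inequality.
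\end{remark}

Throughout, $x=(x_0,x_1,\dots)$ consists of independent copies of a random variable $X$ with values in a finite set $A\subset\R$, $|A|\ge2$.

\section{An exact information rate}

This section proves the result on which all the others rest. Fix $\rho>0$ and put
\[
a_L(t):=\Inf\bigl(\rho\,G_t\,x_{[0,L)}\bigr).
\]

\begin{lemma}[Existence of the rate]
\label{lem:fekete}
The limit $a(t):=\lim_L a_L(t)/L$ exists, equals $\sup_L a_L(t)/L$, and is at most $H(X)$. Moreover $a(0)=\Inf(\rho X)$, and
\[
0\le a(t+s)-a(t)\le s\qquad(s,t\ge0).
\]
\end{lemma}

\begin{proof}
Split the output after $L$ coordinates by (I2), and condition the second term on $x_{[0,L)}$. Since $G_t$ is lower triangular and Toeplitz, this gives $a_{L+L'}\ge a_L+a_{L'}$. Fekete's lemma and (I1) give the first statement, and $G_0=I$ gives $a(0)$.

As $G_t=S_sG_{t+s}$, (I3) gives $a_L(t)\le a_L(t+s)$. A change of variables and (I5) give
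\begin{align*}
a_L(t+s)&=sL+h(\rho G_tx+S_sZ)-h(Z)\\
&\le sL+a_L(t).\qedhere
\end{align*}
\end{proof}

Suppose that $a(t)<H(X)$. The first $l$ symbols are then not determined by the first $l$ noisy outputs. The next lemma shows that, if the input stops, the filter reveals them within a bounded multiple of that time.

\begin{lemma}[Separation]
\label{lem:sep}
For every $t>0$ there is an integer $C\ge2$ such that, for all large $l$, every nonzero polynomial $v$ of degree less than $l$ with coefficients in $A-A$ satisfies
\[
\|(G_tv)_{[0,Cl)}\|>l.
\]
\end{lemma}
\begin{proof}
\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:sep}.
\end{proof}

The unresolved symbols thus act as an extra source of randomness in later outputs. Yet they cannot raise the rate, because the limit in Lemma~\ref{lem:fekete} already includes them. By (I4), many independent copies cannot raise it either, and their sum is locally Gaussian.

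\begin{lemma}[An absorbed Gaussian]
\label{lem:gauss}
Let $t>0$ and $a(t)<H(X)$. There are $\gamma>0$ and an infinite symmetric matrix $M$ such that, for every $L$,
\begin{enumerate}[label=(\roman*),nosep]
\item $I\preceq M_L\preceq G_tG_t^\top$,
\item $TM_LT^\top\preceq M_L$,
\item $\frac12\log\det M_L\ge\gamma L$,
\item $h(\rho G_tx_{[0,L)}+\Gamma)-h(Z)\le La(t)$, where $\Gamma\sim N(0,M_L)$ is independent of $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:gauss}.
\end{proof}

Up to a subexponential change of volume, the only such Gaussians are outputs of the Laguerre filter itself.

\begin{lemma}[Rigidity]
\label{lem:rigid}
If $M$ satisfies (i)--(iii), there is $s\in[\gamma,t]$ such that $M_L\preceq G_sG_s^\top$ for every $L$ and
\[
\tfrac12\log\det M_L=sL-o(L).
\]
\end{lemma}
\begin{proof}
\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:rigid}.
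\end{proof}

\begin{theorem}[Information rate of the Laguerre filter]
\label{thm:rate}
For every finitely valued $X$, every $\rho>0$ and every $t\ge0$,
\[
\lim_{L\to\infty}\frac{\Inf(\rho G_tx_{[0,L)})}{L}=\min\{H(X),\ t+\Inf(\rho X)\}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:fekete} gives the upper bound. For the lower bound we may assume $t>0$ and $a(t)<H(X)$. Take $M$ and $s>0$ from Lemmas~\ref{lem:gauss} and~\ref{lem:rigid}. By a change of variables, (I5) and property (iv),
\begin{align*}
sL+a_L(t-s)&=h(\rho G_tx+G_sZ)-h(Z)\\
&\le h(\rho G_tx+\Gamma)-h(Z)+o(L)\\
&\le La(t)+o(L).
\end{align*}
With Lemma~\ref{lem:fekete}, this shows that $a(t)=a(t-s)+s$.

By continuity there is a least $t_0\in[0,t]$ with $a(t)=a(t_0)+t-t_0$. If $t_0>0$, the preceding argument applies at $t_0$, because $a(t_0)<H(X)$, and it produces a smaller such value. Hence $t_0=0$ and $a(t)=t+\Inf(\rho X)$.
\end{proof}

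Each nat of volume expansion by the filter therefore reveals a full nat about the input, until none is left. The only property of the alphabet that was used is its finiteness.

\section{The entropy of a low-pass product code}

A filter with gain $e^{t\kappa}$ on a fraction $1/\kappa$ of the spectrum resembles $G_t$ over short times. This section uses that observation to transfer Theorem~\ref{thm:rate} to the low-pass decoder. In this section and the next, $X$ and $t$ are fixed and all asymptotic notation refers to $\kappa\to\infty$.

\begin{lemma}[A narrow-band approximation]
\label{lem:filter}
Let $t>0$. For all large $\kappa$ there is a real polynomial $K$ of degree at most $\ell:=\lceil\kappa^6\rceil$ such that
\[
|K(e^{i\omega})|\le
\begin{cases}
2e^{t\kappa},&|\omega|\le\pi/\kappa,\\
2,&\pi/\kappa<|\omega|\le\pi.
\end{cases}
\]
Each fixed coefficient of $K$ tends to that of $G_t$.
\end{lemma}

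\begin{proof}
Let $\alpha=\pi/\kappa-\kappa^{-2}$ and
\[
K_0(z)=\exp\Bigl(\frac{t\kappa}{2\pi}\int_{-\alpha}^{\alpha}\frac{e^{i\xi}+z}{e^{i\xi}-z}\,d\xi\Bigr).
\]
This function has real coefficients and tends to $G_t$ locally uniformly in the unit disc. The real part of the integrand is the Poisson kernel, so $|K_0|\le e^{t\kappa}$.

At radius $1-\kappa^{-4}$, the Poisson kernel has mass $O(\kappa^{-2})$ at angular distances of at least $\kappa^{-2}$. Hence $\log|K_0((1-\kappa^{-4})e^{i\omega})|=O(1/\kappa)$ for $\pi/\kappa<|\omega|\le\pi$. Let $K$ be the Taylor polynomial of degree $\ell$ of $K_0((1-\kappa^{-4})z)$. By Cauchy's estimate, truncation changes the values on the unit circle by at most $\kappa^4e^{t\kappa-\kappa^2}=o(1)$.
\end{proof}

\begin{lemma}[Transfer]
\label{lem:transfer}
Let $N\ge\kappa^7$, and let $D$ be a matrix such that, for all $v\in\R^N$,
\begin{equation}
\label{eq:dom}
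\|(Kv)_{[\ell,N)}\|^2\le5\|v\|^2+4e^{2t\kappa}\|Dv\|^2.
\end{equation}
Then $\Inf(e^{t\kappa}Dx)\ge(\min\{t,H(X)\}-o(1))N$.
\end{lemma}

\begin{proof}
Fix $\rho\le1/2$ and $L$, and put $V=\rho(Kx)_{[\ell,N)}$. Apply (I3) with $B_2x=(e^{t\kappa}Dx,\sqrt5\rho x)$, followed by (I2) and (I1). This gives
\[
\Inf(V)\le\Inf(e^{t\kappa}Dx)+\tfrac52\rho^2N\Var X.
\]
Next split $V$ into blocks of length $L$ and condition each block on all earlier symbols. This gives
\[
\Inf(V)\ge\Bigl\lfloor\frac{N-\ell}{L}\Bigr\rfloor\,\Inf(\rho K_Lx_{[0,L)}).
\]
We have $\ell=o(N)$. By Lemma~\ref{lem:filter} and (I6), the last factor is at least $a_L(t)-o(1)$. Therefore
\[
\liminf_{\kappa\to\infty}\frac{\Inf(e^{t\kappa}Dx)}N\ge\frac{a_L(t)}L-\frac52\rho^2\Var X.
\]
Let $L\to\infty$, apply Theorem~\ref{thm:rate}, and then let $\rho\to0$.
\end{proof}

\begin{theorem}[Low-pass decoding attains the entropy bound]
\label{thm:lowpass}
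For every finitely valued $X$ and every $t>0$,
\[
\frac1N\,\Inf(e^{t\kappa}\Phi x)\longrightarrow\min\{t,H(X)\}
\]
as $\kappa\to\infty$, uniformly over $n\ge\kappa^6$.
\end{theorem}

\begin{proof}
By (I1), the information is at most $NH(X)$. It is also at most $\frac n2\log(1+e^{2t\kappa}\Var X)\le tN+O(n)$.

The vector $(Kv)_{[\ell,N)}$ is part of the cyclic convolution of $K$ and $v$. Every frequency omitted from $\Phi$ has $|\omega|>\pi/\kappa$. Parseval's identity and Lemma~\ref{lem:filter} therefore give~\eqref{eq:dom} for $D=\Phi$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

The two terms of the minimum are the obvious limits: the number of cells at accuracy $e^{-t\kappa}$, and the number of strings. The theorem says that there is no third limit at this order. For a biased sign $X$, it shows that the count of strings used in~\cite{KW} is also, to first order, a count of distinguishable outputs whenever the signal space has room for them.

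\section{Directional coverage and one-bit conversion}

This section converts entropy into worst-case coverage. Let $X$ be uniform on $A$, let $0<t<b\log2$, and put $p=\lceil e^{t\kappa}\rceil$. For a bounded $V\in\R^n$, (I1) gives
\[
\Inf(V)\le H(\lfloor V\rfloor)+\Inf(V\mid\lfloor V\rfloor)\le H(\lfloor V\rfloor)+n/2.
\]
Consequently, if $D$ satisfies the hypotheses of Lemma~\ref{lem:transfer} and has $o(N)$ rows, then
\begin{equation}
\label{eq:count}
\bigl|\{\lfloor pDx\rfloor:x\in A^N\}\bigr|\ge e^{tN-o(N)}.
\end{equation}
The remaining holes are filled by the squaring argument familiar from covering codes~\cite{Cohen}.

\begin{lemma}[Completion]
\label{lem:complete}
Let $D$ have $n\le(1+o(1))N/\kappa$ orthonormal rows and satisfy~\eqref{eq:count}, and suppose that $\log N=o(\kappa)$. There is a matrix $B$ with $N'=o(N)$ columns such that, whenever $\|y\|\le\sqrt N$,
\[
\|y-Dx-Bz\|\le\sqrt N e^{-t\kappa}
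\]
for some $x\in A^N$ and $z\in\{0,1\}^{N'}$.
\end{lemma}

\begin{proof}
The vectors in~\eqref{eq:count} have entries $O(p\sqrt N)$. Each residue class modulo $p$ thus contains at most $e^{O(n\log N)}=e^{o(N)}$ of them. Their residues form a subset of $(\Z/p\Z)^n$ of density $\delta\ge e^{-o(N)}$.

If a set $E$ misses a fraction $\mu$ of this group, averaging over $w$ shows that some $E\cup(E+w)$ misses at most $\mu^2$. After $m$ such steps the missed fraction is at most $\exp(-2^m\delta)$. This is less than $p^{-n}$ for some $m=o(N)$.

Hence there are fixed $w_1,\dots,w_m\in\{0,\dots,p-1\}^n$ such that every $y$ in question has a representation
\[
\lfloor py\rfloor=\lfloor pDx\rfloor+\sum_{i\le m}z_iw_i+pc,\qquad c\in\Z^n,
\]
with $z_i\in\{0,1\}$. The entries of $c$ are $O(N)$. In two's complement, $c$ is a linear function of $O(n\log N)=o(N)$ further bits. Dividing by $p$ leaves an error of at most $\sqrt n/p$.
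\end{proof}

\begin{theorem}[The spherical-code exponent for every alphabet]
\label{thm:directions}
Let $|A|=2^b$ and $0<r<b$. Let $\kappa\to\infty$ with $n\ge\kappa^6$.
\begin{enumerate}[label=(\roman*),nosep]
\item The directions within angle $2^{-r\kappa}$ of $\Pcode(\Phi,A)$ have normalized measure $2^{-o(N)}$.
\item If also $\log n=o(\kappa)$, there is a matrix $B$ with $o(N)$ columns such that
\[
\covrad\Pcode([\Phi\ B],A)\le2^{-r\kappa}.
\]
\end{enumerate}
For $r>b$, no spherical code with $2^{bN+o(N)}$ points has either property.
\end{theorem}

\begin{proof}
Choose $\eta>0$ with $t:=r\log2+2\eta<b\log2$.

For (i), consider the cells of the grid $p^{-1}\Z^n$ that meet $\Phi A^N$. By~\eqref{eq:count}, their union has volume at least $e^{-o(N)}$. It lies in a centered ball of radius $O(\sqrt N)$, whose volume is $e^{O(n\log\kappa)}=e^{o(N)}$.

Remove the centered ball of radius $e^{-\eta\kappa}\sqrt n$, whose volume is at most $e^{-\eta N+O(n)}$. The directions of the remaining points have measure at least $e^{-o(N)}$. Each remaining point is within $\sqrt n/p$ of a codeword. Its angle to that codeword is at most $\arcsin(e^{\eta\kappa}/p)\le2^{-r\kappa}$.

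For (ii), apply Lemma~\ref{lem:complete} to $y=\sqrt Nu$ with $u\in\Sph^{n-1}$. The resulting angle is at most $\arcsin e^{-t\kappa}$. Each auxiliary bit is an affine function of a symbol restricted to two values of $A$. The total constant term is supplied by one more symbol, held at a nonzero value.

The last statement follows from the cap bound.
\end{proof}

\begin{remark}[The choice of format]
Without a filter, the spacing of the alphabet affects coverage~\cite{ZC}. Here the exponent depends only on the number of distinct values. It is $1$ for signs, $\log_2 15$ for E2M1 and $4$ for four-bit two's complement. The matrix $\Phi$ is the same in all three cases.
\end{remark}

The same argument applies to signals on the real line. Fix $\lambda_0>1$ and a real Schwartz function $\varphi$. Assume that $\hat\varphi(\xi)=\int\varphi(\tau)e^{-i\xi\tau}d\tau$ equals $1$ on $[-\pi,\pi]$ and vanishes outside $[-\lambda_0\pi,\lambda_0\pi]$. The standard decoder at sampling rate $\lambda$ is
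\[
\mathcal R_\lambda v(\tau):=\frac1\lambda\sum_{j\in\Z}v_j\,\varphi(\tau-j/\lambda).
\]

\begin{theorem}[Conversion at the entropy exponent]
\label{thm:adc}
Let $|A|=2^b$, $0<r<b/\lambda_0$ and $\varepsilon>0$. For all large $\lambda$ there are a block length $N$ and a matrix $B\in\R^{N\times N'}$, with $N'\le\varepsilon N$, for which the following holds. Every real $f$ with $\|f\|_\infty\le1$ and spectrum in $[-\pi,\pi]$ satisfies
\[
\|f-\mathcal R_\lambda(x+d)\|_\infty\le2^{-r\lambda}
\]
for some $x\in A^{\Z}$ and some $d$ whose successive blocks of length $N$ belong to $B\{0,1\}^{N'}$.
\end{theorem}
\begin{proof}
\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:adc}.
\end{proof}

Since $\lambda_0$ may be arbitrarily close to $1$, the alphabet $\{-1,1\}$ achieves every exponent below $1$ with at most $1+\varepsilon$ bits per sample. By metric entropy, the exponent of any encoder is at most its number of bits per sample; see~\cite{DD,KW}.

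\section{Closed-form optimal lattices}

The previous section concerned exponents. Because Theorem~\ref{thm:rate} is exact, it also yields an optimal constant. For a lattice $\Lambda\subset\R^L$ and $U$ uniform on a fundamental domain, let
\[
\NSM(\Lambda):=\frac{\E\dist(U,\Lambda)^2}{L\,(\det\Lambda)^{2/L}}.
\]
Comparison with a ball gives $\NSM(\Lambda)\ge1/(2\pi e)$.

\begin{theorem}[Laguerre lattices]
\label{thm:lattice}
For $t>0$, put $\eta_t=\exp(-\pi e^{2t-1})$. Then
\[
\limsup_{L\to\infty}\sqrt{\NSM(G_t\Z^L)}\le\frac1{\sqrt{2\pi e}}+\eta_t.
\]
\end{theorem}

\begin{proof}
Let $\Lambda=G_t\Z^L$ and $\sigma=e^t/\sqrt{2\pi e}$, so that $h(\sigma Z)=tL$. By triangularity, $\mathcal Q=[-e^t/2,e^t/2)^L$ is a fundamental domain. Let $U'\in\mathcal Q$ be the reduction of $\sigma Z$ modulo $\Lambda$. We show that $U'$ is nearly uniform.

Put $\delta=-h(\sigma Z_0\bmod1)\ge0$. Bounding relative entropy by $\chi^2$ and using Parseval's identity gives
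\[
\delta\le2\sum_{j\ge1}e^{-4\pi^2\sigma^2j^2}\le\pi\eta_t^2.
\]
Take $X$ uniform on $\{1,\dots,q\}$. Reduction modulo $q$ does not increase entropy, so
\[
t+\Inf(X/\sigma)=h(X+\sigma Z_0)\ge\log q-\delta.
\]
By Theorem~\ref{thm:rate}, the vector $Y=G_tx+\sigma Z$ therefore satisfies
\[
h(Y)\ge L(t+\log q-\delta)-o(L).
\]

Write $Y=G_tx'+U'$ with $x'\in\Z^L$. Then $x'-x=S_t(\sigma Z-U')$, so $\E\|x'-x\|^2\le e^{2t}L$. Bound the entropy of each $x'_j$ by its cross-entropy against the law on $\Z$ proportional to $\exp(-\dist(\cdot,[1,q])/\sqrt q)$. This gives
\[
H(x')\le L\log(q+2\sqrt q)+Le^t/\sqrt q.
\]
Now $h(Y)\le h(U')+H(x')$, and the law of $U'$ does not depend on $q$. Letting $L\to\infty$ and then $q\to\infty$ gives
\[
\mathrm{KL}(U'\|U)=tL-h(U')\le(\delta+o(1))L.
\]

Talagrand's inequality~\cite{Talagrand} states that $W_2^2\le2\,\mathrm{KL}$ relative to the standard Gaussian, where $W_2$ is the quadratic transport distance. Up to null sets, the uniform law on $\mathcal Q$ is the image of that Gaussian under a bijection with Lipschitz constant $e^t/\sqrt{2\pi}$. Hence
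\begin{equation}
\label{eq:w2}
W_2(U',U)\le e^t(\eta_t+o(1))\sqrt L.
\end{equation}
Finally, $\dist(U',\Lambda)\le\sigma\|Z\|$, and distance to $\Lambda$ is $1$-Lipschitz. The triangle inequality in $L^2$ completes the proof.
\end{proof}

\begin{remark}[The case $t=1$]
For $t=1$ the upper limit of the normalized second moment is already below $0.05865$. The optimal value is $0.05854\ldots$, and scalar rounding gives $0.08333\ldots$. If $t$ grows sufficiently slowly with $L$, the limit is exactly $1/(2\pi e)$.
\end{remark}

\begin{corollary}[Explicit spherical codes]
\label{cor:sphere}
Let $\mathcal C$ be the set of nonzero points of $G_t\Z^L$ with norm at most $(R+e^t)\sqrt L$. Let $\Theta$ be the angle from a uniformly random direction to the nearest direction in $\mathcal C$. Given $\varepsilon>0$, if $t$, then $R$, and then $L$ are large enough,
\[
\E\sin^2\Theta\le(1+\varepsilon)\,|\mathcal C|^{-2/L}.
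\]
By the cap bound, no spherical code of this size achieves less than $(1-o(1))|\mathcal C|^{-2/L}$.
\end{corollary}

\begin{proof}
Keep the notation of the last proof, and take the direction of $y=RZ$, where $R>2e^t$. By data processing, the reduction of $y$ modulo $\Lambda$ is at least as close to $U$ in relative entropy as $U'$ is. It therefore also satisfies~\eqref{eq:w2}, and
\[
\sqrt{\E\dist(y,\Lambda)^2}\le(\sigma+2e^t\eta_t+o(1))\sqrt L.
\]
With probability tending to one, $\|y\|/\sqrt L$ is within $e^t/2$ of $R$. The nearest lattice point then belongs to $\mathcal C$, since it is within $e^t\sqrt L/2$ of $y$. Thus
\[
\sqrt{\E\sin^2\Theta}\le\frac{\sigma+2e^t\eta_t}{R-e^t/2}+o(1).
\]
The disjoint cubes $c+\mathcal Q$, $c\in\mathcal C$, lie in a ball of radius $(R+2e^t)\sqrt L$. Comparing volumes gives $|\mathcal C|^{1/L}\le(R+2e^t)/\sigma$. The product of the two bounds tends to $1$ in the stated order of limits.
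\end{proof}

These codewords are filtered integer vectors. The integer vectors are selected by a norm constraint, so this code is not itself a Cartesian product.

\section{Summary of theoretical results}

Theorem~\ref{thm:rate} gives the exact information rate of the Laguerre filter for every finite alphabet. Over short times this filter approximates a narrow-band filter of high gain, which leads to the entropy formula of Theorem~\ref{thm:lowpass}. That formula shows that low-pass filtered strings occupy a $2^{-o(N)}$ fraction of the available cells, so $o(N)$ further bits cover the rest. Applied to long intervals of integers, Theorem~\ref{thm:rate} instead shows that Gaussian noise of the critical variance is nearly uniform modulo the Laguerre lattice.

\section{Conclusion}

Under low-pass decoding at high redundancy, every scalar alphabet fills space with the exponent of an unstructured code. Neither a random matrix nor unequal weights are needed for this. The same mechanism gives explicit lattices that remove the space-filling loss of scalar rounding.

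The results are asymptotic. The compactness argument gives no rate of convergence, and we have not given efficient encoders. The main open question is whether the auxiliary bits in Theorem~\ref{thm:adc} can be dropped for signals of small amplitude. If they cannot, Theorem~\ref{thm:lowpass} shows that the obstruction is not an exponential shortage of distinguishable outputs.

\appendices

\section{Separation}
\label{app:sep}

A polynomial with a small filtered image must be very small near $z=1$. Bounded coefficients and a nonzero constant term limit how small it can be.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sep}}]
The positive constants $c_i$ below depend only on $t$ and $A$. Let $\beta\ge2$ be an integer to be chosen. Put $C=\beta^2$, $\theta=1/(\beta\sqrt l)$ and $m=(C-1)l$. Then $m\ge l$ and $m\ge\theta^{-2}/2$.

Suppose that $v$ violates the claim. After dividing it by a power of $z$, we may assume that $|v(0)|\ge c_0$ and that $y=(G_tv)_{[0,m)}$ has norm at most $l$. The function $S_ty$ has $H^2$ norm at most $l$ and agrees with $v$ modulo $z^m$. Hence
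\[
v=S_ty-z^mw,\qquad\|w\|\le l.
\]

On the disc $|z-(1-\theta)|\le\theta/2$ we have $1-|z|\ge\theta/2$ and $|1-z|\le3\theta/2$. It follows that
\[
|S_t(z)|\le e^{-2t/(9\theta)},\qquad|z|^m\le e^{-1/(4\theta)}.
\]
Also $|y(z)|,|w(z)|\le l\sqrt{2/\theta}$. On this disc, therefore,
\[
\log|v|\le-c_1\beta\sqrt l+O(\log l).
\]
On the concentric disc of radius $4\beta\theta=4/\sqrt l$, the degree bound gives $\log|v|\le4\sqrt l+O(\log l)$. Hadamard's three-circles theorem now gives
\begin{equation}
\label{eq:small}
\log|v|\le\Bigl(4-\frac{c_1\beta\log2}{\log(8\beta)}\Bigr)\sqrt l+O(\log l)
\end{equation}
on the concentric disc of radius $2\beta\theta$. That disc contains every $z$ with $|z-1|\le l^{-1/2}$.

Let $\mu$ be harmonic measure at $0$ on the circle $|z-\frac14|=\frac34$. On this circle $1-|z|^2=|1-z|^2/3$. Since $|v(z)|\le\operatorname{diam}(A)/(1-|z|)$, we have $\int\log^+|v|\,d\mu\le c_2$. The arc $|z-1|\le l^{-1/2}$ has measure at least $c_3l^{-1/2}$. If the bracket in~\eqref{eq:small} is negative, subharmonicity of $\log|v|$ gives
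\[
\log c_0\le c_2+c_3\Bigl(4-\frac{c_1\beta\log2}{\log(8\beta)}\Bigr)+o(1).
\]
For a sufficiently large fixed $\beta$, this is false for all large $l$.
\end{proof}

\section{An absorbed Gaussian}
\label{app:gauss}

The matrix $M$ will be a limit of prediction-error covariances for the response to a long block of past symbols.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gauss}}]
Write $a=a(t)$ and $a_j=a_j(t)$. Take $C$ from Lemma~\ref{lem:sep}, and set $\gamma=(H(X)-a)/(C-1)$. For integers $k,l\ge1$, define the infinite sequences
\begin{align*}
W&=\rho\,G_t(x_0,\dots,x_{l-1},0,0,\dots),\\
Y&=\sqrt k\,W+\zeta.
\end{align*}
The $\zeta_j$ are independent centered Gaussians, independent of $x$, with variance $k$ for $j<l$ and variance $1$ for $j\ge l$. Let $\Fc_j=\sigma(Y_{[0,j)})$, and for $j\ge l$ put
\[
M(j)=\E\Cov(Y_{[j,\infty)}\mid\Fc_j),
\]
with rows and columns indexed from zero. Let $J$ be an independent uniform integer in $[l,Cl)$.

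\emph{Step 1: properties (i) and (ii).}
The sequence $S_tW$ vanishes from time $l$ onward, so $S_tY$ and $S_t\zeta$ agree there. Splitting the convolution at time $j\ge l$ shows that $Y_{[j,j+L)}-G_t\xi$ is $\Fc_j$-measurable, where
\[
\xi=(S_t\zeta)_{[j,j+L)}.
\]
Let $\tau_i\le1$ be the sum of the squared coefficients of $S_t$ of index greater than $i$. Then $\tau_i\to0$. The vector $\xi$ is Gaussian. Unit variances in $\zeta$ contribute at most $I$ to its covariance, and the excess variances before time $l$ contribute a matrix of trace at most $kL\tau_{j-l}$. Hence
\begin{equation}
\label{eq:cov}
I\preceq M(j)_L\preceq(1+kL\tau_{j-l})\,G_tG_t^\top.
\end{equation}
The lower bound holds because the future noise is independent of $(W,\Fc_j)$.

The centered vector
\[
U(j)=\sqrt k\bigl(W_{[j,j+L)}-\E[W_{[j,j+L)}\mid\Fc_j]\bigr]
\]
has covariance $M(j)_L-I$. It equals $G_t(\xi-\E[\xi\mid\Fc_j])-\zeta_{[j,j+L)}$, so
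\begin{equation}
\label{eq:fourth}
\E\|U(j)\|^4\le c_L(1+kL\tau_{j-l})^2,
\end{equation}
where $c_L$ depends only on $L$ and $t$. Conditioning on $Y_j$ as well gives
\begin{equation}
\label{eq:shift}
TM(j+1)T^\top\preceq M(j).
\end{equation}

Fix $k$ and let $l\to\infty$. The bounds above are uniform in $j$ and $l$, and $\E\tau_{J-l}\to0$. For fixed $i$, the laws of $J$ and $J+i$ differ by $o(1)$ in total variation. Along a subsequence, $\E M(J+i)$ therefore converges entrywise to a matrix $M^{[k]}$ that does not depend on $i$. By~\eqref{eq:cov} and~\eqref{eq:shift}, this matrix satisfies (i) and (ii).

\emph{Step 2: property (iii).}
By Lemma~\ref{lem:sep}, distinct values of $x_{[0,l)}$ give values of $W_{[0,Cl)}$ more than $\rho l$ apart. In standard Gaussian noise, nearest-point decoding fails with probability at most $|A|^le^{-\rho^2l^2/8}$. Fano's inequality gives
\[
\Inf(W_{[0,Cl)})\ge lH(X)-o(l).
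\]
Put $\iota_j=\Inf(\sqrt kW_j\mid\Fc_j)$. The field $\Fc_l$ is generated by $W_{[0,l)}$ plus standard noise, and $\Inf(W_{[0,l)})=a_l\le la$. By (I2) and (I3),
\begin{align*}
\sum_{j=l}^{Cl-1}\iota_j&\ge\Inf(W_{[l,Cl)}\mid\Fc_l)\\
&\ge l(H(X)-a)-o(l).
\end{align*}
Thus $\E\iota_J\ge\gamma-o(1)$. By (I1) and (I2),
\[
\iota_j+\dots+\iota_{j+L-1}\le\tfrac12\log\det M(j)_L.
\]
In particular the $\iota_j$ are bounded for fixed $k$, so also $\E\iota_{J+i}\ge\gamma-o(1)$ for fixed $i$. Averaging over $J$ and using concavity of $\log\det$ proves (iii) for $M^{[k]}$.

By (i), a subsequence of the $M^{[k]}$ converges entrywise as $k\to\infty$. Its limit $M$ satisfies (i)--(iii). From now on, $k$ and $l$ are taken from these subsequences.

\emph{Step 3: one copy does not raise the rate.}
Let $x'$ be an independent copy of $x$, and put $V=\rho G_tx'_{[0,m)}$. We claim that, for $j\ge l$,
\begin{equation}
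\label{eq:one}
\Inf(V+W_{[j,j+m)}\mid\Fc_j)\le a_{j+m}-a_j.
\end{equation}
By (I2), the right side is the information in $(\rho G_tx)_{[j,j+m)}$ given $(\rho G_tx+Z)_{[0,j)}$. Realize this past noise as $\zeta/\sqrt k$ on $[0,l)$ and as $\zeta/\sqrt k+\sqrt{1-1/k}\,Z'$ on $[l,j)$, with $Z'$ independent and standard.

The past observation is then determined by $\Fc_j$, $Z'$ and $x_{[l,j)}$. Condition on all three, which does not increase the information, and subtract the contribution of $x_{[l,j)}$. What remains is $W_{[j,j+m)}+\rho G_tx_{[j,j+m)}$. This vector and $\Fc_j$ are jointly independent of $(Z',x_{[l,j)})$, which proves~\eqref{eq:one}.

For fixed $m$, telescoping gives
\[
\E(a_{J+m}-a_J)=\sum_{i=0}^{m-1}\frac{a_{Cl+i}-a_{l+i}}{(C-1)l}\longrightarrow ma.
\]

\emph{Step 4: many copies do not raise it either.}
Fix $L$. Given $k$, choose a multiple $m$ of $L$ with $ma-a_m\le m/k^2$. Then choose $l$ so large that
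\[
\E(a_{J+m}-a_J)\le ma+m/k^2.
\]
By Step 1 we may also require, for all $0\le i<m$, that $\E M(J+i)_L$ be within $1/k$ of $M^{[k]}_L$ entrywise and that $\E\|U(J+i)\|^4\le2c_L$.

Take $k$ independent copies $(J_\nu,W^\nu,\zeta^\nu)$, independent of $x'$. Let $\Gc_i$ be generated by all the $J_\nu$ and $Y^\nu_{[0,J_\nu+i)}$. Put
\[
R=\sum_\nu W^\nu_{[J_\nu,J_\nu+m)},\quad
Z=\frac1{\sqrt k}\sum_\nu\zeta^\nu_{[J_\nu,J_\nu+m)}.
\]
Applying (I4) conditionally on $\Gc_0$, and then~\eqref{eq:one}, gives
\[
\Inf(V+R\mid\Gc_0)\le a_m+k\cdot\frac{2m}{k^2}\le m\Bigl(a+\frac2k\Bigr).
\]

The vector $Z$ is standard Gaussian, and $Z_{[i,m)}$ is independent of $(R,\Gc_i)$. Moreover $(R+Z)_{[0,i)}$ is $\Gc_i$-measurable, being a sum of observed values of the $Y^\nu/\sqrt k$. Use this $Z$ to expand the left side by (I2) into blocks of length $L$. In the block starting at $i$, enlarge the conditioning to $\Gc_i$ and $x'_{[0,i)}$. At least one of the $m/L$ blocks then satisfies
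\begin{equation}
\label{eq:block}
\Inf\bigl(\rho G_tx'_{[i,i+L)}+R_{[i,i+L)}\mid\Gc_i\bigr)\le L\Bigl(a+\frac2k\Bigr).
\end{equation}

\emph{Step 5: the central limit theorem.}
For this $i$, which may depend on $k$,
\[
R_{[i,i+L)}-\E[R_{[i,i+L)}\mid\Gc_i]=\frac1{\sqrt k}\sum_\nu U_\nu,
\]
where $U_\nu$ is the $\nu$-th copy of $U(J+i)$. Given $\Gc_i$, these vectors are independent and centered. Their conditional covariances are independent and identically distributed, with second moments bounded uniformly in $k$. Hence, as $k\to\infty$,
\[
\frac1k\sum_\nu\Cov(U_\nu\mid\Gc_i)\longrightarrow M_L-I
\]
in probability. Also $k^{-2}\sum_\nu\E[\|U_\nu\|^4\mid\Gc_i]\to0$ in mean.

By Lyapunov's theorem in the fixed dimension $L$, the conditional law of the normalized sum converges weakly, in probability, to $N(0,M_L-I)$. Since $\Inf$ is nonnegative and lower semicontinuous, we may pass to the limit in~\eqref{eq:block}. This gives (iv).
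\end{proof}

\section{Rigidity}
\label{app:rigid}

We use two classical facts~\cite{Garnett}. By Beurling's theorem, every nonzero closed $T$-invariant subspace of $H^2$ has the form $\vartheta H^2$ with $\vartheta$ inner. If this subspace contains $S_tH^2$, then $\vartheta$ divides $S_t$, and so $\vartheta$ is a unimodular multiple of $S_u$ for some $u\in[0,t]$. We apply these facts to the complexification of a real subspace.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rigid}}]
By triangularity, the infinite matrix $P=S_tMS_t^\top$ is well defined, with $P_L=S_tM_LS_t^\top$. By (i) and (ii), it is a bounded operator satisfying
\[
S_tS_t^*\preceq P\preceq I,\qquad TPT^*\preceq P.
\]
The last inequality makes $\ker P$ invariant under $T^*$. Thus $(\ker P)^\perp$ is invariant under $T$, and the first inequality shows that it contains $S_tH^2$. It therefore equals $S_{t-s}H^2$ for some $s\in[0,t]$.

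Put $Q=S_{t-s}^*PS_{t-s}$. Then $Q$ is injective, $0\preceq Q\preceq I$, and $P=S_{t-s}QS_{t-s}^*$. Taking leading blocks gives
\[
Q_L=S_sM_LS_s^\top.
\]
Consequently $M_L\preceq G_sG_s^\top$. Properties (i) and (ii) also give $S_sS_s^*\preceq Q$ and $\Delta:=Q-TQT^*\succeq0$. It remains to prove that $\log\det Q_L=-o(L)$. This yields $\frac12\log\det M_L=sL-o(L)$, and then $s\ge\gamma$ by (iii).

Since $T^{*j}y\to0$ for every $y\in\ell^2$, telescoping gives
\[
\langle Qy,y\rangle=\sum_{j\ge0}\|\Delta^{1/2}T^{*j}y\|^2.
\]
As $Q$ is injective, the vectors $T^i\Delta^{1/2}g$, with $i\ge0$ and $g\in\ell^2$, span a dense subspace. Given $\varepsilon\in(0,1)$, choose $f$ in their span with $\|f-1\|\le\varepsilon$, where $1$ is the constant power series. By the last identity and Cauchy--Schwarz, there is $c_f\ge1$ with
\[
\sum_{j\ge0}\langle T^jf,y\rangle^2\le c_f\langle Qy,y\rangle\qquad(y\in\ell^2).
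\]
For the Toeplitz matrix $f_L$ of $f$, this implies $f_Lf_L^\top\preceq c_fQ_L$.

Let $m$ be the number of eigenvalues of $Q_L$ below $1-\varepsilon$. The squared coefficients of $S_s$ sum to $1$, so
\[
\varepsilon m\le\tr(I-Q_L)\le\tr(I-S_sS_s^\top)=o(L).
\]
The matrix $f_Lf_L^\top$ has determinant $f(0)^{2L}\ge(1-\varepsilon)^{2L}$ and trace at most $(1+\varepsilon)^2L$. By the arithmetic--geometric mean inequality, the product of its $L-m$ largest eigenvalues is at most $e^m(1+\varepsilon)^{2L}$. This bounds the product of its $m$ smallest eigenvalues from below. Comparing those with the $m$ smallest eigenvalues of $Q_L$ gives
\[
\det Q_L\ge(1-\varepsilon)^L(ec_f)^{-m}\Bigl(\frac{1-\varepsilon}{1+\varepsilon}\Bigr)^{2L}.
\]
Since $m=o(L)$, $\det Q_L\le1$ and $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

\section{Conversion of bandlimited signals}
\label{app:adc}

We treat each block of samples separately, with the Fourier rows replaced by prolate sequences. Define the symmetric $N\times N$ matrix $\Pi$ by
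\[
v^\top\Pi v=\frac1{2\pi}\int_{|\omega|\le\pi/\kappa}|v(e^{i\omega})|^2\,d\omega.
\]
Its eigenvalues lie in $[0,1]$ and sum to $N/\kappa$. We use the following result~\cite{KRD}: for $0<\delta<1/2$, the number of eigenvalues in $(\delta,1-\delta)$ is $O(\log N\log(1/\delta))$, with an absolute constant.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:adc}}]
Put $\kappa=\lambda/\lambda_0$ and $N=\lceil\kappa^7\rceil$. Choose $\eta>0$ with $t:=r\lambda_0\log2+2\eta<b\log2$.

Let the rows of $D$ be the orthonormal eigenvectors of $\Pi$ with eigenvalues above $e^{-\kappa^2}$. By the quoted result, their number is at most $(1+o(1))N/\kappa$. Moreover
\begin{equation}
\label{eq:prolate}
\Pi\preceq D^\top D+e^{-\kappa^2}I.
\end{equation}
Parseval's identity and Lemma~\ref{lem:filter} give
\[
\|Kv\|^2\le4\|v\|^2+4e^{2t\kappa}v^\top\Pi v.
\]
Thus $D$ satisfies~\eqref{eq:dom} for large $\kappa$, and hence~\eqref{eq:count}. Let $B_0$ be the matrix from Lemma~\ref{lem:complete}, and put $B=D^\top B_0$.

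Let $u$ be a block of $N$ consecutive samples $f(j/\lambda)$. Since $\|Du\|\le\sqrt N$, there are $x\in A^N$ and a bit vector $z$ such that $v=u-x-Bz$ satisfies $\|Dv\|\le\sqrt Ne^{-t\kappa}$. It follows that $\|Bz\|=\|B_0z\|=O(\sqrt N)$, and so $\|v\|=O(\sqrt N)$. By~\eqref{eq:prolate}, $v^\top\Pi v\le2Ne^{-2t\kappa}$ for large $\kappa$.

By Fourier inversion and Cauchy--Schwarz, this block, extended by zeros, satisfies
\[
\|\mathcal R_\lambda v\|_\infty\le\|\hat\varphi\|_\infty\sqrt{v^\top\Pi v}=O(\sqrt Ne^{-t\kappa}).
\]
The sampling theorem states that $\mathcal R_\lambda$ maps the samples of $f$ to $f$. The total error is therefore the sum of these block contributions.

Fix a time $\tau$. The blocks that come within distance $e^{\eta\kappa}$ of $\tau$ number $O(e^{\eta\kappa})$, and they contribute $O(\sqrt Ne^{-(t-\eta)\kappa})$ in total. All other entries $v_j$ are $O(\sqrt N)$. Since $\varphi$ decays faster than every power, they contribute $O(\sqrt Ne^{-t\kappa})$. Uniformly in $\tau$ and $f$, the error is thus $O(\sqrt Ne^{-\eta\kappa})\,2^{-r\lambda}$, which is at most $2^{-r\lambda}$ for large $\lambda$.
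\end{proof}

\end{document}
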